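\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\GCT}{\texttt{SpectralGCT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\title{Second-Order Optimal Best Arm Identification in Spectral Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fixed-confidence best-arm identification with Gaussian arms whose means are smooth on a graph. To first order, the optimal expected number of samples at risk $\delta$ is $T\log(1/\delta)$, where $T$ is the characteristic time of the instance. The best known bounds on the remainder are of order $\sqrt{\log(1/\delta)}$, up to logarithmic factors. We show that for every graph and almost every instance the optimal remainder is $(\kappa+o(1))\log\log(1/\delta)$, where $\kappa\ge T/2$ is the value of a semi-infinite linear program. We construct a strategy attaining this coefficient and prove a matching lower bound. Without a graph constraint $\kappa=T/2$, whatever the number of arms. We also write the optimal allocation problem as a second-order cone program.
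\end{abstract}

\section{Introduction}

A learner faces $K\ge2$ arms. Pulling arm $a\in[K]$ returns an independent Gaussian reward with mean $\mu_a$ and variance $1$. The arms are the vertices of a known weighted graph with Laplacian $\cL$, and the unknown vector $\mu$ belongs to
\[
\cM=\Big\{\lambda\in\R^K:\ \lambda\tr\cL\lambda=\sum_{a<b}w_{a,b}(\lambda_a-\lambda_b)^2\le R\Big\}.
\]
An \emph{instance} is a point of $\cM$ with a unique best arm. Given a risk $\delta$, a strategy pulls arms adaptively, stops at a time $\tau$ and recommends an arm. It is \emph{$\delta$-correct} if, for each $\delta$ and each instance, it stops almost surely and errs with probability at most $\delta$. We want $\E_\mu[\tau]$ to be small, and we write
\[
\ell=\log(1/\delta).
\]

This problem is due to Koc\'ak and Garivier \cite{KG20}. They identify the leading term $T(\mu)\ell$ of the sample complexity, approximate the optimal allocation by mirror ascent with error $O(t^{-1/2})$ after $t$ steps, and propose to reach $T(\mu)\ell+o(\ell)$ with the Track-and-Stop method of \cite{GK16}. (For this, the stopping statistic must be computed over $\cM$, as in \cite{DK19}. The one printed in \cite{KG20} does not involve $R$.)

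To our knowledge, the sharpest bounds on the $o(\ell)$ term come from the general theory of pure exploration. For bounded means, the remainder is $\widetilde O(\sqrt\ell)$ for the game-based algorithms of Degenne, Koolen and M\'enard \cite{DKM19}, and $\widetilde O(\ell^{3/4})$ for Track-and-Stop \cite{PBC25}. The lower bound of \cite{GK16,KG20} is $T(\mu)\ell-O(1)$. Recent work on the gap-entropy conjecture \cite{AKL26,YZZ26} treats unstructured bandits at moderate risk, but only up to constant factors, so it does not address this remainder.

Second-order results are classical in simpler sequential problems. They are known with a choice of experiments and finitely many possible parameters \cite{Kee84,LL86}; see \cite{LS26} for recent results in multiple testing. For a real parameter and no choice of experiments, the time needed for a one-sided test is proportional to $\ell+\frac12\log\ell+O(1)$ \cite{PS75,Pol78}, which essentially covers two unconstrained arms. Our problem has both a continuum of parameters and an allocation that must be learned.

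\subsection{Our Contributions}

\paragraph{Contribution 1:} a $\delta$-correct strategy such that
\[
\E_\mu[\tau]\le T(\mu)\,\ell+\big(\kappa(\mu)+o(1)\big)\log\ell
\]
on an open set of instances of full Lebesgue measure, and $\E_\mu[\tau]\sim T(\mu)\ell$ on all instances (Theorem~\ref{thm:upper}). The remainder thus drops from $\widetilde O(\sqrt\ell)$ to $O(\log\ell)$.

\paragraph{Contribution 2:} a lower bound showing that the coefficient $\kappa(\mu)$ is optimal almost everywhere (Theorem~\ref{thm:lower}). Without the graph, the optimal sample complexity is $T(\mu)(\ell+\frac12\log\ell)+o(\log\ell)$ for every $K$ (Theorem~\ref{thm:vanilla}).

\medskip
As a by-product, standard conic duality gives the optimal allocation to accuracy $\varepsilon$ in a number of iterations logarithmic in $1/\varepsilon$ (Proposition~\ref{prop:socp}).

Several ideas are borrowed. The game-theoretic description of $T$ is from \cite{GK16,DK19,KG20}. The lower bound adapts Rissanen's almost-everywhere argument in universal coding \cite{Ris84} and the change of measure of \cite{LR85,GL97}. The strategy combines direct tracking \cite{GK16} with a scheme of guessing, checking and recovering used for regret minimization in \cite{LS17}. Our bounds are asymptotic. The strategy is built to attain the coefficient $\kappa$, and we make no claim about its performance at moderate $\delta$.

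\subsection{Assumptions}

The edge weights are nonnegative and $R>0$. The graph need not be connected, and $\cL=0$ is the unconstrained problem. The instances with $\mu\tr\cL\mu<R$ form an open set $\Theta$ of full measure in $\cM$. When discussing one instance or its neighbourhood, we call its best arm $1$. We write $x_S$ for the restriction of $x$ to $S\subset[K]$, $\circ$ for the entrywise product, $e_a$ for the basis vectors and $\|\cdot\|$ for the maximum norm. At time $t$, the vectors of pull counts and empirical means are $N(t)$ and $\hat\mu(t)$. The process $W(t)=N(t)\circ(\hat\mu(t)-\mu)$ is a martingale under $\P_\mu$.

We use the following facts about semi-algebraic sets \cite{BCR98}. Sets and maps defined by first-order formulas over the reals are semi-algebraic. A semi-algebraic family of nonempty sets has a semi-algebraic selection. A semi-algebraic set has a null boundary, and a semi-algebraic map on an open set is $C^2$ outside a closed semi-algebraic null set. A semi-algebraic set with finite fibres over a $k$-dimensional base has dimension at most $k$, and so do its projections.

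\subsection{Paper Structure}

Section~\ref{sec:sc} defines $\kappa$, studies the regularity of the allocation problem and proves the lower bound. Section~\ref{sec:alloc} concerns the computation of the allocation and the effect of the constraint. Section~\ref{sec:algo} presents and analyzes the strategy.

\section{Sample Complexity}\label{sec:sc}

For $v\in\R^K$, $n\in\R_+^K$ and $i\ne1$, let
\[
D_v(x,\lambda)=\frac12\sum_av_a(x_a-\lambda_a)^2,\qquad
\cA_i=\{\lambda\in\cM:\lambda_i\ge\lambda_1\},\qquad
F_i(n,x)=\inf_{\lambda\in\cA_i}D_n(x,\lambda),
\]
and $\cA=\bigcup_{i\ne1}\cA_i$. An allocation $n$ is \emph{feasible} for $\mu$ if $F_i(n,\mu)\ge1$ for all $i\neq1$. By homogeneity, the characteristic time $T_R^*(\mu)$ of \cite{KG20} equals
\[
T(\mu)=\min\{\one\tr n:\ n\text{ feasible for }\mu\}.
\]
The function $F_i$ is upper semicontinuous in $n$ and continuous in $x$. Hence the optimal allocations form a nonempty compact set, and $T$ is upper semicontinuous.

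\begin{proposition}[\cite{GK16,KG20}]\label{prop:first}
Every $\delta$-correct strategy satisfies $\E_\mu[\tau]\ge T(\mu)(1-2\delta)\log\frac{1-\delta}{\delta}$ for $\delta\le1/2$.
\end{proposition}

Lemma~\ref{lem:regular} below provides an open set $U\subset\Theta$ of full measure on which the following definitions make sense. For $\mu\in U$, let $n^*(\mu)$ be the unique optimal allocation, $S$ its support, and $I=\{i\neq1:F_i(n^*(\mu),\mu)=1\}$. For $i\in I$, let $\cZ_i\subset\cA_i$ be the set of \emph{best responses}, that is, of minimizers of $D_{n^*(\mu)}(\mu,\cdot)$. They all have the same restriction $\Lambda_i(\mu)\in\R^S$. With $\mathrm D\Lambda_i$ the Jacobian of this map, put
\[
d_i=|S|-\operatorname{rank}\mathrm D\Lambda_i(\mu).
\]
This is the local dimension of the set of $x_S$ that share the response $\Lambda_i(\mu)$.

If $\nu\in\cM$ and $\nu_S=\mu_S$, then $D_{n^*(\mu)}(\mu,\nu)=0$, so $\nu\notin\cA$. Therefore
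\begin{equation}\label{eq:slice}
\nu\in\cM,\ \nu_S=\mu_S\quad\Longrightarrow\quad \nu\text{ has best arm }1,\quad n^*(\mu)\text{ is feasible for }\nu,\quad T(\nu)\le T(\mu).
\end{equation}
Let $B(\mu)=\{\nu\in\cM:\nu_S=\mu_S,\ T(\nu)<T(\mu)\}$. These instances look like $\mu$ on $S$, but can be solved faster by using other arms. The \emph{second-order coefficient} is
\begin{equation}\label{eq:kappa}
\kappa(\mu)=\inf_{v\in\R^K}\one\tr v\quad\text{subject to}\quad
\begin{cases}
v_a\ge0 & a\notin S,\\
D_v(\mu,\lambda)\ge d_i/2 & i\in I,\ \lambda\in\cZ_i,\\
D_v(\mu,\nu)\ge1 & \nu\in B(\mu).
\end{cases}
\end{equation}
Let $\kappa_0(\mu)$ be the value without the last line of constraints. If $S=[K]$, then $B(\mu)$ is empty and $\kappa=\kappa_0$.

Call a $\delta$-correct strategy \emph{efficient} if, for almost every instance $\nu$, it satisfies $\E_\nu[\tau]\le T(\nu)\ell+o(\ell^\alpha)$ for all $\alpha>0$.

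\begin{theorem}\label{thm:lower}
For every $\delta$-correct strategy and almost every instance $\mu$,
\[
\limsup_{\delta\to0}\frac{\E_\mu[\tau]-T(\mu)\ell}{\log\ell}\ \ge\ \kappa_0(\mu)\ \ge\ \frac{T(\mu)}2 .
\]
If the strategy is efficient, the left side is at least $\kappa(\mu)$ for almost every $\mu$.
\end{theorem}

\begin{remark}
A strategy for which the left side is finite almost everywhere is efficient. So a strategy can beat $\kappa$ on a non-null set only by having an infinite coefficient on another non-null set.
\end{remark}

We first evaluate $\kappa$ without the constraint. We then prove the theorem in three steps.

\paragraph{Step 1:} best responses obey a maximum principle (Section~\ref{sec:oracle}).
\paragraph{Step 2:} this principle and the geometry of $\cM$ make the allocation game nondegenerate at almost every instance (Section~\ref{sec:game}).
\paragraph{Step 3:} the vector $(\E_\mu[N(\tau)]-\ell n^*(\mu))/\log\ell$ asymptotically satisfies the constraints of \eqref{eq:kappa} (Section~\ref{sec:prooflower}).

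\subsection{Best Arm Identification without Spectral Constraint}

\begin{theorem}\label{thm:vanilla}
If $\cL=0$, then $\kappa(\mu)=\kappa_0(\mu)=T(\mu)/2$ for all $\mu\in U$.
\end{theorem}

\begin{proof}
Put $\Delta_j=x_1-x_j$. Here $F_j(n,x)=\frac{n_1n_j}{n_1+n_j}\Delta_j^2/2$, so $S=[K]$ and $I=\{2,\dots,K\}$. Solving $F_j=1$ for $n_j$ and minimizing over $n_1$ gives the known equation \cite{GK16,KG20}
\[
\sum_{j\ne1}\big(n_1^*\Delta_j^2/2-1\big)^{-2}=1.
\]
The vector $\Lambda_i(x)$ is $x$ with coordinates $1$ and $i$ both replaced by $x_1-2/(n_1^*\Delta_i)$. Its Jacobian has rank $K-1$ or $K-2$, and the rank is locally constant on $U$. Suppose it is $K-2$ on an open set. Then $n_1^*\Delta_i$ stays equal to some $c>0$ when $x_i$ alone varies. Hence
\[
\Big(\frac{c^2}{2y}-1\Big)^{-2}+\sum_{j\ne1,i}\big(y\Delta_j^2/2-1\big)^{-2}=1
\]
for $y$ in an interval, and so as an identity of rational functions. This is impossible, since the left side is unbounded near $y=c^2/2$. Thus every $d_i$ equals $1$, and $v=n^*(\mu)/2$ is feasible in \eqref{eq:kappa}. The reverse inequality is in Lemma~\ref{lem:regular}(iii).
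\end{proof}

\subsection{Best Response Oracle}\label{sec:oracle}

\begin{lemma}\label{lem:oracle}
Let $n$ be feasible for an instance $\mu$, let $S$ be its support, and let $i\ne1$.
\begin{enumerate}
\item[(a)] The form $\lambda\tr\cL\lambda$ is strictly convex in $\lambda_{S^c}$, and the sets $\{\lambda\in\cM:\|\lambda_S\|\le C\}$ are compact. The minimizers of $D_n(\mu,\cdot)$ on $\cA_i$ form a nonempty compact convex set and share one restriction $\Lambda_i$ to $S$. For all $\lambda\in\cA_i$,
\begin{equation}\label{eq:pyth}
D_n(\mu,\lambda)\ge F_i(n,\mu)+\frac12\sum_{a\in S}n_a(\lambda_a-\Lambda_{i,a})^2.
\end{equation}
For each minimizer $\lambda$, with $r=\mu-\lambda$, there are $\gamma,\eta\ge0$ such that
\begin{equation}\label{eq:kkt}
n\circ r=\gamma\cL\lambda+\eta(e_1-e_i),\qquad\gamma(R-\lambda\tr\cL\lambda)=\eta(\lambda_i-\lambda_1)=0.
\end{equation}
\item[(b)] If also $\mu\in\Theta$ and $F_i(n,\mu)=1$, then $\lambda_1=\lambda_i=\max_a\lambda_a$ and $n_1r_1\ge\eta>0$. Moreover $(\gamma,\eta)$ is determined by $\mu$, $\lambda$, $i$ and $n_1$.
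\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $S$ meets every connected component. Otherwise, adding a suitable constant to $\mu$ on a component that misses $S$ would give $\lambda\in\cA$ with $D_n(\mu,\lambda)=0$. Hence the $S^c\times S^c$ block of $\cL$ is positive definite, which gives strict convexity and compactness. The restriction of $\cA_i$ to $S$ is then closed and convex, $\Lambda_i$ is the weighted projection of $\mu_S$ on it, and \eqref{eq:pyth} is the projection inequality. Equations \eqref{eq:kkt} are the Karush--Kuhn--Tucker conditions, valid because a small positive multiple of $e_i$ is strictly feasible.

(b) If $\lambda\tr\cL\lambda=R$, then $r\tr\cL\lambda=\mu\tr\cL\lambda-R<0$ by Cauchy--Schwarz. Multiplying \eqref{eq:kkt} by $r$ gives
\[
2=\gamma\,r\tr\cL\lambda+\eta(r_1-r_i),
\]
whose first term is nonpositive. So $\eta>0$ and $\lambda_1=\lambda_i$. If $\lambda_j>\lambda_1$ for some $j$, then $\lambda\in\cA_j$. By feasibility $F_j(n,\mu)=1$ and $\lambda$ is a minimizer on $\cA_j$, so the same argument gives $\lambda_j=\lambda_1$, a contradiction. Thus $\lambda_1$ is maximal, $(\cL\lambda)_1\ge0$, and
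\[
n_1r_1=\gamma(\cL\lambda)_1+\eta\ge\eta.
\]
If $\lambda\tr\cL\lambda<R$, then $(\gamma,\eta)=(0,n_1r_1)$. Otherwise the last two displayed equalities form a linear system in $(\gamma,\eta)$. It is invertible because $(\cL\lambda)_1(\mu_1-\mu_i)-r\tr\cL\lambda>0$.
\end{proof}

\subsection{Game-Theoretical Point of View}\label{sec:game}

A \emph{certificate} for an instance $\mu$ is a finite family of weights $p_j>0$ and points $\lambda^j\in\cA$ such that
\[
\sum_jp_j=T(\mu),\qquad g_a:=1-\frac12\sum_jp_j(\mu_a-\lambda_a^j)^2\ge0\quad\text{for all }a.
\]
Certificates exist. Clipping the coordinates of $\lambda$ to $[\min_a\mu_a,\mu_1]$ preserves $\cA$ and increases no $|\mu_a-\lambda_a|$, so we may restrict $\lambda$ to a compact set. The minimax theorem then shows that $1/T(\mu)$ is the minimum of $\max_ac_a$ over the convex hull of the vectors $c=((\mu_a-\lambda_a)^2/2)_a$. A minimizer, scaled by $T(\mu)$, is a certificate.

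Every certificate satisfies
\begin{equation}\label{eq:dual}
\one\tr v=\sum_jp_jD_v(\mu,\lambda^j)+\sum_ag_av_a\qquad\text{for all }v\in\R^K.
\end{equation}
Taking for $v$ any optimal allocation $n$ shows that $D_n(\mu,\lambda^j)=1$ for all $j$, and that $g_a=0$ on the support of $n$. In particular, each $\lambda^j$ is a best response to every optimal allocation.

\begin{lemma}\label{lem:regular}
There is an open set $U\subset\Theta$ of full measure with the following properties.
\begin{enumerate}
\item[(i)] The optimal allocation is unique. The sets $S$ and $I$ are locally constant. The maps $n^*$, $T$ and $\Lambda_i$ ($i\in I$) are $C^2$, and on each cube contained in $U$ they depend only on $x_S$. Each $d_i$ is locally constant.
\item[(ii)] Each $\mu\in U$ has a certificate with $g_a>0$ for all $a\notin S$.
\item[(iii)] The function $\kappa$ is finite and continuous, and $\kappa\ge\kappa_0\ge T/2$. If $x^k\to\mu\in U$ and $\nu^k\in B(x^k)$, then every limit point of $(\nu^k)$ lies in the closure of $B(\mu)$.
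\end{enumerate}
\end{lemma}

\begin{proof}
We remove finitely many semi-algebraic null sets from $\Theta$, together with their closures.

(i) Let $n^-(x)$ and $n^+(x)$ be semi-algebraic selections of optimal allocations with the smallest and the largest first coordinate. Let both be differentiable at $\mu$, and fix a certificate for $\mu$. For $n=n^\pm$, the function
\[
x\mapsto\sum_jp_jD_{n(x)}(x,\lambda^j)+\sum_ag_an_a(x)
\]
is at least $T(\mu)$ near $\mu$, with equality at $\mu$. Its derivative in $x_1$ vanishes there, which by \eqref{eq:dual} reads
\[
\partial_1T(\mu)+n_1(\mu)\sum_jp_j(\mu_1-\lambda_1^j)=0.
\]
The sum is positive by Lemma~\ref{lem:oracle}(b), so $n_1^-(\mu)=n_1^+(\mu)$. Any two optimal allocations $n,n'$ therefore have $n_1=n_1'$. By Lemma~\ref{lem:oracle}(b) and \eqref{eq:kkt}, $(n-n')\circ(\mu-\lambda^j)=0$ for all $j$. If $n_a+n_a'>0$, then $g_a=0$, so $\lambda^j_a\ne\mu_a$ for some $j$, and $n_a=n_a'$. This proves uniqueness almost everywhere.

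Smoothness and local constancy hold outside a null set by semi-algebraicity. On a cube, dependence on $x_S$ alone follows from \eqref{eq:slice} and uniqueness.

(ii) Take an open cube on which (i) holds and $S\ne[K]$. Fix $x_S$ and let $z=x_{S^c}$ vary. The sets $\cZ_i$ do not depend on $z$, and neither does
\[
P=\Big\{p\in\R_+^I:\ \frac12\sum_ip_i(x_a-\Lambda_{i,a})^2=1\text{ for all }a\in S\Big\}.
\]
Summing these equations with weights $n_a^*$ gives $\sum_ip_i=T(x)$, so $P$ is a polytope. For a probability vector $\omega$ on $S^c$ with support $J$, put
\[
\psi_i(z)=\min_{\lambda\in\cZ_i}\frac12\sum_{a\in J}\omega_a(z_a-\lambda_a)^2,\qquad f_p=\sum_ip_i\psi_i,\qquad\Psi_\omega=\min_{p\in P}f_p.
\]
Each $\psi_i$ is a convex $C^1$ function of $z_J$. The existence of certificates gives $\Psi_\omega\le1$ throughout the cube. The slack vectors $(g_a)_{a\notin S}$ obtained by spreading a mass $p_i$ over each $\cZ_i$, with $p\in P$, form a compact convex set. By the minimax theorem, (ii) can therefore fail at $z$ only if $\Psi_\omega(z)=1$ for some $\omega$.

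We claim that, for fixed $\omega$, this equation has finitely many solutions $z_J$ in the cube. If not, there are two solutions with $z_J\ne z_J'$ at which the same vertices of $P$ attain the minimum. Since $z$ is a local maximum of $\Psi_\omega$, some convex combination $p$ of these vertices has $\nabla f_p(z)=0$. The convex function $f_p$ then has minimum $1$, attained on all of $[z,z']$. So each $\psi_i$ with $p_i>0$ is affine on this segment.

Fix such an $i$, and let $\lambda,\lambda'\in\cZ_i$ attain $\psi_i(z),\psi_i(z')$. Strict convexity of the square forces $(z-\lambda)_J=(z'-\lambda')_J$, and $\bar\lambda=(\lambda+\lambda')/2$ attains $\psi_i$ at $\bar z=(z+z')/2$. In particular $\lambda\ne\lambda'$, so $\bar\lambda\tr\cL\bar\lambda<R$ by Lemma~\ref{lem:oracle}(a). Hence \eqref{eq:kkt} holds at $\bar\lambda$ with $\gamma=0$ and $\eta>0$, which implies $1,i\in S$. All small perturbations of $\bar\lambda$ on $S^c$ thus remain in $\cZ_i$, and so $\psi_i(\bar z)=0$. This gives $f_p(\bar z)=0$, a contradiction that proves the claim.

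For fixed $J$, the vectors $\omega$ form a set of dimension $|J|-1$. By the claim, the $z_J$ that solve the equation for some such $\omega$ form a set of dimension at most $|J|-1$, which is null. By Fubini's theorem, the semi-algebraic set on which (ii) fails is null.

(iii) We have $d_i\ge1$. Otherwise the values of $\Lambda_i$ would cover a neighbourhood of $\Lambda_i(\mu)$ in $\R^S$, and $\cA_i$ would contain a response better than the best one. For $v$ satisfying the first two lines of \eqref{eq:kappa} and a certificate with $\lambda^j\in\cZ_{i(j)}$, equation \eqref{eq:dual} gives
\begin{equation}\label{eq:kappalow}
\one\tr v\ge\frac12\sum_jp_jd_{i(j)}\ge\frac{T(\mu)}2.
\end{equation}
The sets $\cZ_i$ are at positive distance from $\mu$, and by (i) so is $B(\mu)$. A large multiple of $\one$ is therefore feasible in \eqref{eq:kappa}. Thus $\kappa$ is finite, and being semi-algebraic it is continuous outside a null set.

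For each $q\in\mathbb Q^K$, the semi-algebraic function $x\mapsto\min\{1,\operatorname{dist}(q,B(x))\}$ is continuous almost everywhere. The last assertion holds wherever all these functions are continuous. The set where it fails is semi-algebraic and null, and we remove its closure.
\end{proof}

By the constant rank theorem, on any small enough cube in $U$ there are bi-Lipschitz $C^1$ coordinates $(y,z)$ for $x_S$ such that $y\in\R^{d_i}$, the vector $z$ consists of $|S|-d_i$ components of $\Lambda_i(x)$, and $\Lambda_i$ is a function of $z$ alone. We call this a \emph{chart} for $\Lambda_i$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

Fix a $\delta$-correct strategy. In this subsection $N$, $W$ and $\hat\mu$ are evaluated at $\tau$. Let $H$ be the event that the strategy stops and recommends arm $1$. Each $\lambda\in\cA$ is a limit of instances with another best arm, and $\P_\lambda(H,\tau\le t)$ is continuous in $\lambda$. Hence $\P_\lambda(H)\le\delta$ on all of $\cA$.

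The log-likelihood ratio of $\mu$ against $\lambda$ is $L_\lambda=D_N(\mu,\lambda)+(\mu-\lambda)\tr W$. If $\E_\mu[\tau]<\infty$, Wald's identities give $\E_\mu[W]=0$ and $\E_\mu[W\tr W]=\E_\mu[\tau]$. For any event $H'\subset\{\tau<\infty\}$ determined at time $\tau$,
\begin{equation}\label{eq:change}
\P_\mu(H',\,L_\lambda\le u)\le e^u\,\P_\lambda(H').
\end{equation}
In particular $\E_\mu[L_\lambda^-]\le1$.

\begin{lemma}\label{lem:excess}
Let $\mu$ be an instance, $T=T(\mu)$, $\ell\ge1$, and suppose that $\cE=\E_\mu[\tau]-T\ell$ is finite.
\begin{enumerate}
\item[(a)] $\E_\mu[(\ell-L_\lambda)^+]\le3$ for every $\lambda\in\cA$.
\item[(b)] $\sum_ag_a\E_\mu[N_a]\le\cE+3T$ for every certificate, and $\P_\mu(\tau>(T+\varepsilon)\ell)\le C_{\mu,\varepsilon}(|\cE|+1)/\ell$ for every $\varepsilon>0$.
\item[(c)] If $\mu\in U$ and $\cE=o(\ell)$ along a sequence $\ell\to\infty$, then $N/\ell\to n^*(\mu)$ in probability along it.
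\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:change}, $\P_\mu(H,\ell-L_\lambda\ge u)\le e^{-u}$, so $H$ contributes at most $1$. Its complement contributes at most $\ell\delta+\E_\mu[L_\lambda^-]\le2$.

(b) Put $\beta=\sum_jp_j(\mu-\lambda^j)$. By \eqref{eq:dual},
\[
X:=\tau-T\ell+\beta\tr W=\sum_jp_j(L_{\lambda^j}-\ell)+\sum_ag_aN_a.
\]
Since $\E_\mu[X]=\cE$, part (a) gives the first claim and $\E_\mu[X^+]\le\cE+3T$. For the second claim, apply Markov's inequality to $X^+$ and Chebyshev's inequality to $\beta\tr W$, both at level $\varepsilon\ell/2$.

(c) The vectors $N/\ell$ are tight and $W/\ell\to0$ in probability. By (a), applied to a countable dense subset of $\cA$, any weak limit $Y$ of $N/\ell$ is almost surely feasible. Fatou's lemma gives $\E[\one\tr Y]\le T$. So $Y$ is almost surely optimal, and equals $n^*(\mu)$.
\end{proof}

\paragraph{Sharing the risk along a fibre.}
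Restrict to $\ell=2^k$, $k\geq1$, and put $b=\ell^{-1/2}\log\ell$. Fix a cube $Q\subset U$ with a chart for $\Lambda_i$, and a point $q\in\mathbb Q^K$. Let $\lambda^q(x)$ be the Euclidean projection of $q$ on $\cZ_i(x)=\{\lambda\in\cA_i:\lambda_S=\Lambda_i(x)\}$. It depends only on the chart coordinate $z$. Let $H_x$ be the event that $H$ occurs, all arms of $S$ have been pulled, and $\|\hat\mu_S-x_S\|\le b$.

For fixed $z$ and a fixed outcome, the $y$ for which $H_x$ occurs form a set of diameter $O(b)$, which is empty unless $H$ occurs. By Fubini's theorem,
\[
\int_Q\P_{\lambda^q(x)}(H_x)\,dx\le C\delta b^{d_i}.
\]
So $\sum_k\P_{\lambda^q(x)}(H_x)/(k^2\delta b^{d_i})$ is integrable on $Q$, hence finite almost everywhere. Countably many cubes cover $U$. For almost every $\mu$, all $i\in I$ and all $\lambda$ in a dense subset of $\cZ_i$, we obtain
\begin{equation}\label{eq:fibre}
\P_\lambda(H_\mu)\le\delta\,\ell^{-d_i/2+o(1)}.
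\end{equation}

Fix such a $\mu$ and put $v^\ell=(\E_\mu[N]-\ell n^*(\mu))/\log\ell$, so that $\one\tr v^\ell=\cE/\log\ell$. We may assume that this is bounded above for large $k$, since otherwise there is nothing to prove. By Lemmas~\ref{lem:regular}(ii) and~\ref{lem:excess}(b), $\cE\ge-3T(\mu)$ and the nonnegative vectors $v^\ell_{S^c}$ are bounded.

\paragraph{The constraints on $\cZ_i$.}
Lemma~\ref{lem:excess}(c) and $\E_\mu[W\tr W]=O(\ell)$ give $\P_\mu(H_\mu)\to1$. Let $\lambda$ satisfy \eqref{eq:fibre} and let $0<\varepsilon<1/2$. By \eqref{eq:change}, $L_\lambda\ge\ell+(d_i/2-\varepsilon)\log\ell$ with probability tending to one. With Lemma~\ref{lem:excess}(a), this gives
\[
D_{v^\ell}(\mu,\lambda)=\frac{\E_\mu[L_\lambda]-\ell}{\log\ell}\ge\frac{d_i}2-o(1).
\]

\paragraph{The constraints on $B(\mu)$.}
Suppose that the strategy is efficient and $S\neq[K]$. The slice $\{\nu\in\cM:\nu_S=\mu_S\}$ is a convex body in $\R^{S^c}$, and $B(\mu)$ is relatively open in it. By Fubini's theorem, after discarding another null set of $\mu$, the efficiency bound holds at a dense set of $\nu\in B(\mu)$. For such a $\nu$, let
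\[
H'=\big\{(T(\mu)+T(\nu))\ell/2<\tau<\infty\big\}.
\]
Lemma~\ref{lem:excess}(c) gives $\P_\mu(H')\to1$, and Lemma~\ref{lem:excess}(b) at $\nu$ gives $\P_\nu(H')\le\ell^{-1+o(1)}$. By \eqref{eq:change} and $\E_\mu[L_\nu^-]\le1$,
\[
D_{v^\ell}(\mu,\nu)=\E_\mu[L_\nu]/\log\ell\ge1-o(1).
\]

\paragraph{Conclusion.}
On each of the bounded sets $\cZ_i$ and $B(\mu)$, the coordinates in $S$ are fixed. Since $v^\ell_{S^c}$ is bounded, the functions $D_{v^\ell}(\mu,\cdot)$ are uniformly Lipschitz there. The inequalities proved on dense subsets therefore hold uniformly. For any $\varepsilon>0$ and all large $k$, the vector $v^\ell+\varepsilon\one$ is thus feasible for the program defining $\kappa_0$, and for \eqref{eq:kappa} if the strategy is efficient. Hence $\liminf_k\one\tr v^\ell$ is at least $\kappa_0(\mu)$, respectively $\kappa(\mu)$. \qed

\section{Best Arm Allocation Algorithm}\label{sec:alloc}

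Dualizing the best response problems turns the max-min problem into one conic program. Similar formulations are known in optimal design \cite{Sag11} and for testing convex hypotheses \cite{GJN15}.

\begin{proposition}\label{prop:socp}
An allocation $n\in\R_+^K$ is feasible for an instance $\mu$ if and only if, for each $i\ne1$, there are $\eta_i\ge0$, $f^i\in\R^K$ and $s^i\in\R_+^K$ such that $y^i=\eta_i(e_1-e_i)+\cL^{1/2}f^i$ satisfies
\[
\mu\tr y^i-\sqrt R\,\|f^i\|_2\ge2,\qquad\one\tr s^i\le2,\qquad(y_a^i)^2\le n_as_a^i\quad(a\in[K]).
\]
\end{proposition}

\begin{proof}
Given these conditions, each $\lambda\in\cA_i$ has $\lambda\tr y^i\le\sqrt R\|f^i\|_2$. Cauchy--Schwarz then gives $2\le(\mu-\lambda)\tr y^i\le2\sqrt{D_n(\mu,\lambda)}$.

Conversely, let $F=F_i(n,\mu)\ge1$ and take $\lambda,r,\gamma,\eta$ from \eqref{eq:kkt}. Put $\eta_i=\eta/F$, $f^i=\gamma\cL^{1/2}\lambda/F$ and $s_a^i=n_ar_a^2/F^2$. Then $y^i=n\circ r/F$, $\lambda\tr y^i=\sqrt R\|f^i\|_2$, $r\tr y^i=2$ and $\one\tr s^i=2/F$.
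\end{proof}

Minimizing $\one\tr n$ under these conditions is a second-order cone program with $O(K^2)$ variables and constraints. Its level sets are bounded. It is strictly feasible: take $f^i=0$, $\eta_i=3/(\mu_1-\mu_i)$, $s^i=\one/K$ and $n$ large. A path-following method \cite{NN94} therefore reaches accuracy $\varepsilon$ in $O(K\log(1/\varepsilon))$ Newton steps, after an initialization whose cost does not depend on $\varepsilon$. The bound of \cite{KG20} requires of order $\varepsilon^{-2}$ oracle calls.

\subsection{Value of Spectral Constraint}

Let $T_\infty$ be the characteristic time without the constraint. When the constraint lowers the leading term, the ratio $1/2$ of Theorem~\ref{thm:vanilla} can be lost.

\begin{proposition}
If $\mu\in U$, $S=[K]$ and $T(\mu)<T_\infty(\mu)$, then $\kappa(\mu)>T(\mu)/2$.
\end{proposition}

\begin{proof}
Take a certificate with $\lambda^j\in\cZ_{i(j)}$. Suppose that $\gamma=0$ in \eqref{eq:kkt} for every $j$. Then $\lambda^j$ is also the unconstrained best response, and differs from $\mu$ only at $1$ and $i(j)$. Since all $g_a$ vanish, every $a\ne1$ is some $i(j)$. So $n^*(\mu)$ is feasible without the constraint, contrary to $T<T_\infty$.

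Hence $\gamma>0$ for some $i=i(j)$. The quantity $\gamma R=\Lambda_i(x)\tr\big(n^*(x)\circ(x-\Lambda_i(x))\big)$ is continuous in $x$, so it stays positive near $\mu$. There $\Lambda_i$ takes values in the manifold $\{\lambda_1=\lambda_i,\ \lambda\tr\cL\lambda=R\}$, of codimension two. Thus $d_i\ge2$, and \eqref{eq:kappalow} concludes.
\end{proof}

\section{Spectral BAI Algorithm}\label{sec:algo}

\begin{theorem}\label{thm:upper}
For every graph and every $R>0$, there is a $\delta$-correct strategy such that, as $\delta\to0$,
\[
\E_\mu[\tau]\le T(\mu)\,\ell+\big(\kappa(\mu)+o(1)\big)\log\ell\qquad\text{for every }\mu\in U,
\]
and $\E_\mu[\tau]/\ell\to T(\mu)$ for every instance $\mu$.
\end{theorem}

We first fix $\varepsilon>0$ and a compact set $\cK\subset U$, and describe the algorithm \GCT{} (guess, check, track) for this pair. At the end we let $\varepsilon$ decrease and $\cK$ grow with $\ell$.

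\paragraph{Cells.}
Let $\theta\in\cK$. Add a small multiple of $\one$ to a nearly optimal solution of \eqref{eq:kappa} at $\theta$. This gives $v$ with $\one\tr v\le\kappa(\theta)+\varepsilon/2$ that satisfies all constraints with a slack $2s>0$. Let $Q^k$ be the closed cube with centre $\theta$ and radius $k\rho$, and let $Q=Q^5$. For small $\rho>0$:
\begin{enumerate}
\item[(C1)] $Q\subset U$ has a chart for each $\Lambda_i$, and $\one\tr v\le\kappa+\varepsilon$ on $Q$. For some $c_0>0$, each $n_a^*$ with $a\in S$ is at least $3c_0$ on $Q$ and varies there by at most $c_0$.
\item[(C2)] $\frac12\sum_{a\notin S}v_a(x_a-\nu_a)^2\ge1+s$ for all $x,x'\in Q$ and $\nu\in B(x')$.
\item[(C3)] $D_v(x,\lambda)\ge d_i/2+s$ for all $i\in I$, $x\in Q$ and $\lambda\in\cA_i$ with $\|\lambda_S-\Lambda_i(x)\|\le\rho$.
\end{enumerate}
Property (C1) follows from Lemma~\ref{lem:regular}. If (C2) or (C3) failed for arbitrarily small $\rho$, the violating points would be bounded by Lemma~\ref{lem:oracle}(a). A limit point would lie in the closure of $B(\theta)$, by Lemma~\ref{lem:regular}(iii), or in $\cZ_i(\theta)$. This contradicts the slack $2s$.

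A \emph{cell} is such a cube with its data $(\theta,\rho,S,v)$. Choose an ordered finite family of cells whose cubes $Q^1$ cover $\cK$, and let $\rho_0$ be the smallest of their radii $\rho$. From now on, positive constants $c,C$ depend only on this family, and $\ell$ exceeds such a constant. Put $h=\lceil\log^2\ell\rceil$.

\paragraph{Sampling rule.}
The algorithm guesses a cell from a few samples and checks the guess with a few more. It then pulls the arm of $S$ with the largest \emph{deficit}
\[
u_a(t)=m_a(\hat\mu(t))-N_a(t),\qquad\text{where}\quad m(x)=\ell\,n^*(x)+v\log\ell.
\]
The target $m(\hat\mu(t))$ is the final vector of counts. Since it is recomputed after each pull, early estimation errors do not accumulate.

\paragraph{Stopping rule.}
The algorithm stops when no deficit is positive. If no cell fits the data, it calls a \emph{fallback} on fresh samples with risk $\delta/2$. For this we use Track-and-Stop with the likelihood ratio stopping rule over $\cM$. It is $\delta$-correct, and its stopping time $\tau_F$ satisfies $\E_\mu[\tau_F]/\ell\to T(\mu)$ at every instance \cite{DK19}.

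\begin{algorithm}[t]
\caption{\GCT}
\begin{algorithmic}[1]
\STATE \textbf{Guess.} Pull each arm $\lceil\sqrt{\log\ell}\,\rceil$ times. Take the first cell with $\hat\mu\in Q^2$. If there is none, go to line 3.
\STATE \textbf{Check.} Raise $N_a$ to $h$ for $a\in S$, and to $\lceil v_a\log\ell\rceil$ for $a\notin S$. If $\hat\mu\in Q^3$, retain the cell and go to line 4.
\STATE \textbf{Recover.} Raise every $N_a$ to $h$. Retain the first cell with $\hat\mu\in Q^3$. If there is none, return the answer of the fallback.
\WHILE{$\hat\mu\in Q$}
\STATE If $\max_{a\in S}u_a\le0$, return the best arm of the retained cell.
\STATE \textbf{Track.} Pull an arm $a\in S$ with the largest $u_a$.
\ENDWHILE
\STATE Return the answer of the fallback.
\end{algorithmic}
\end{algorithm}

Let $\zeta$ be the time at which the algorithm stops on line 5 or calls the fallback. An arm is tracked only while it is below its target, so $\zeta\le C\ell$ always.

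\begin{lemma}\label{lem:correct}
For $\ell\ge C$, \GCT{} errs with probability at most $\delta$ on every instance.
\end{lemma}

\begin{proof}
Fix a cell, with best arm $1$, and an instance $\lambda\in\cA_i$. It suffices to show that line 5 returns from this cell with $\P_\lambda$-probability $o(\delta)$, uniformly in $\lambda$. When it does, $x=\hat\mu(\zeta)\in Q$ and $N=N(\zeta)\ge m(x)$. Moreover $N_a\le C\ell$ on $S$ and $N_a\le h$ on $S^c$.

Let $\Gamma\subset Q$ be a grid with mesh of order $\ell^{-1/2}$ on $S$ and $h^{-1/2}$ on $S^c$. Let $x'\in\Gamma$ be the coordinatewise rounding of $x$. The log-likelihood ratio of $x'$ against $\lambda$ at time $\zeta$ is
\begin{equation}\label{eq:grid}
D_N(x,\lambda)-D_N(x,x')\ge D_{m(x)}(x,\lambda)-C.
\end{equation}
By Ville's inequality, for each fixed $x'$ this ratio ever reaches a level $u$ with $\P_\lambda$-probability at most $e^{-u}$.

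Suppose $i\notin I$. Then $F_i(n^*(x),x)\ge1+c$ on $Q$ by compactness, and $m(x)\ge(1-o(1))\ell n^*(x)$. So \eqref{eq:grid} exceeds $(1+c/2)\ell$. A union bound over the polynomially many points of $\Gamma$ gives $o(\delta)$.

Suppose $i\in I$. We have $D_v(x,\lambda)\ge d_i/2+s-C\|\lambda_S-\Lambda_i(x)\|^2$. This follows from (C3) when the norm is at most $\rho$, and from $v_{S^c}\ge0$ otherwise. By \eqref{eq:pyth} and the Lipschitz continuity of $\Lambda_i$, \eqref{eq:grid} is at least
\[
\ell+(d_i/2+s)\log\ell+c\,\ell\,\|\lambda_S-\Lambda_i(x')\|^2-C.
\]
Next,
\[
\sum_{x'\in\Gamma}e^{-c\ell\|\lambda_S-\Lambda_i(x')\|^2}\le Ch^{K/2}\ell^{|S|/2}\int_{Q_S}e^{-c\ell\|\lambda_S-\Lambda_i(x)\|^2/2}\,dx_S\le Ch^{K/2}\ell^{d_i/2},
\]
because in the chart the integrand is bounded by a Gaussian function of width $O(\ell^{-1/2})$ in the $|S|-d_i$ coordinates $z$. The union bound gives $C\delta h^{K/2}\ell^{-s}=o(\delta)$.
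\end{proof}

\paragraph{A good event.}
Fix an instance $\mu$. View the rewards of each arm as a sequence drawn in advance, and freeze $W$ after time $\zeta$. For a time interval $J$, put
\[
\Xi_J=\max_{t<t'\text{ in }J}\frac{\|W(t')-W(t)\|^2}{t'-t}.
\]
If $J$ starts at a stopping time and has a deterministic number $|J|$ of points, the Chernoff bound gives
\begin{equation}\label{eq:modulus}
\P_\mu(\Xi_J>u)\le2K|J|^2e^{-u/2}.
\end{equation}
Let $J_0=[0,C\ell]$ contain $\zeta$. For a cell, let $\mu'=(\mu_S,\theta_{S^c})$, and call the cell \emph{misleading} if $\mu'\in Q$ and $\mu\in B(\mu')$. Let $\cG$ be the event that
\begin{itemize}
\item for all $a$ and all $k\ge h$, the mean of the first $k$ rewards of arm $a$ is within $\rho_0$ of $\mu_a$;
\item $\Xi_{J_0}\le8\log\ell$;
\item no misleading cell is retained on line 2.
\end{itemize}
If a given misleading cell passes the check, (C2) implies $\sum_{a\notin S}N_a(\hat\mu_a-\mu_a)^2\ge2(1+s)\log\ell$. The counts are fixed by the cell, so this is a chi-squared tail event, of probability $O(1/\ell)$. With Gaussian tail bounds and \eqref{eq:modulus}, we get $\P_\mu(\cG^c)\le C/\ell$, uniformly in $\mu$.

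Suppose that $\cG$ holds and a cell is retained. At that moment $\hat\mu\in Q^3$ and each arm of $S$ has $h$ pulls, so $\mu'\in Q^4$. Afterwards $\hat\mu_S$ stays within $\rho_0$ of $\mu_S$ and $\hat\mu_{S^c}$ does not move. Hence $\hat\mu$ stays in $Q$, and the algorithm stops on line 5. Moreover
\begin{equation}\label{eq:sameT}
T(\mu')=T(\mu).
\end{equation}
For a cell retained on line 2, this follows from \eqref{eq:slice}, as the cell is not misleading. For a cell retained on line 3, it holds because $\mu\in Q$.

\begin{lemma}\label{lem:overshoot}
There is a random variable $V\ge0$ with $\E_\mu[V]\le C\log\log\ell$ such that, if $\cG$ holds and a cell is retained, then $\max_{a\in S}|u_a(\zeta)|\le\min\{V,C\log\ell\}$.
\end{lemma}

\begin{proof}
For a time $t$ in the tracking loop, put
\[
u^*(t)=\max_{b\in S}u_b(t)^+,\qquad\xi_t=\max_{b\in S,\ t\le t'\le\zeta}|m_b(\hat\mu(t'))-m_b(\hat\mu(t))|\le c_0\ell.
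\]
An arm is pulled only when it is below its target, so
\begin{equation}\label{eq:remaining}
\zeta-t\le K\big(u^*(t)+1+\xi_t\big).
\end{equation}
Suppose $u^*(t)\le2c_0\ell$. Then $N_b(t)\ge c_0\ell/2$ for all $b\in S$, by (C1). For $t'\ge t$,
\[
\hat\mu_b(t')-\hat\mu_b(t)=\frac{W_b(t')-W_b(t)}{N_b(t')}-\frac{(N_b(t')-N_b(t))\,W_b(t)}{N_b(t)N_b(t')}.
\]
The map $m$ is $C\ell$-Lipschitz on $Q$, and $\|W(t)\|\le C\sqrt{\ell\log\ell}$ on $\cG$. For any interval $J\supset[t,\zeta]$, it follows that
\[
\xi_t\le C\sqrt{\Xi_J(\zeta-t)}+C(\zeta-t)\sqrt{\frac{\log\ell}\ell}\le C\,\Xi_J+\frac{\zeta-t}{4K}.
\]
Combined with \eqref{eq:remaining}, this gives
\begin{equation}\label{eq:xi}
\xi_t\le C\,\Xi_J+\big(u^*(t)+1\big)/3.
\end{equation}

Each $a\in S$ is pulled in the loop, since its target exceeds $h$. Let $\sigma$ be the time just before its last pull. Then $u^*(\sigma)=u_a(\sigma)>0\ge u_a(\zeta)$, and these two deficits differ by at most $1+\xi_\sigma$. So both $u^*(\sigma)$ and $|u_a(\zeta)|$ are at most $1+\xi_\sigma\le2c_0\ell$. Applying \eqref{eq:xi} at $\sigma$ yields
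\begin{equation}\label{eq:last}
\max\{u^*(\sigma),|u_a(\zeta)|\}\le C(1+\Xi_J)\qquad\text{whenever }J\supset[\sigma,\zeta].
\end{equation}
The choice $J=J_0$ gives the bound $C\log\ell$, and in particular $u^*(\sigma)\le h$.

Let $t_1$ be the first time in the loop at which $u^*\le h$, or $\zeta$ if there is none. This is a stopping time, and on the event considered $t_1\le\sigma$. Inequalities \eqref{eq:remaining} and \eqref{eq:xi} at $t_1$, with $J=J_0$, give $\zeta-t_1\le Ch\le h^2$. So \eqref{eq:last} also holds with $J_1=[t_1,t_1+h^2]$. Take $V=C(1+\Xi_{J_1})$. By \eqref{eq:modulus}, $\E_\mu[V]\le C\log h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Below, $N$, $W$ and $\hat\mu$ are evaluated at $\zeta$. Suppose that $\cG$ holds and a cell is retained. Summing the counts and using Lemma~\ref{lem:overshoot},
\begin{equation}\label{eq:count}
\tau=\zeta\le\ell\,T(\hat\mu)+\one\tr v\,\log\ell+K\big(1+\min\{V,C\log\ell\}\big)+Kh\,\mathbb I\{\text{line 3 is used}\}.
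\end{equation}
The event $\cG^c$ contributes at most $C+C\,\E_\mu[\tau_F]/\ell$ to $\E_\mu[\tau]$, because the fallback uses fresh samples.

\paragraph{All instances.}
In \eqref{eq:count} we have $N_a\ge c\ell$ on $S$, so $\|\hat\mu_S-\mu_S\|\le C\sqrt{\log\ell/\ell}$. With \eqref{eq:sameT}, this gives $\tau\le T(\mu)\ell+C\sqrt{\ell\log\ell}$. If no cell is retained, the fallback starts after $Kh$ pulls. Therefore
\begin{equation}\label{eq:all}
\E_\mu[\tau]\le\max\{T(\mu)\ell,\E_\mu[\tau_F]\}+C\sqrt{\ell\log\ell}+C\,\E_\mu[\tau_F]/\ell.
\end{equation}

\paragraph{Instances in $\cK$.}
Let $\mu\in\cK$. On $\cG$ a cell is always retained, since $\mu$ lies in some $Q^1$. Let $\cN$ be the event that, for all $a$ and all $k\ge\sqrt{\log\ell}$, the mean of the first $k$ rewards of arm $a$ is within $\rho_0/2$ of $\mu_a$. Then $\P_\mu(\cN^c)\le Ce^{-c\sqrt{\log\ell}}\le C/h$. On $\cN$, line 1 finds a cell, this cell contains $\mu$, and it passes the check. By (C1) and \eqref{eq:count}, on $\cG$,
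\begin{equation}\label{eq:count2}
\tau\le\ell\,T(\hat\mu)+(\kappa(\mu)+\varepsilon)\log\ell+K(1+V)+Ch\,\mathbb I_{\cN^c}.
\end{equation}

It remains to bound $\ell\,T(\hat\mu)$ on $\cG$. By \eqref{eq:slice}, \eqref{eq:sameT} and uniqueness, $n^*(\mu')=n^*(\mu)$. By \eqref{eq:slice}, $T(\mu+x)\le T(\mu'+x)$ for small $x$, with equality at $x=0$. Hence $\nabla T(\mu')=\nabla T(\mu)$. So the bounded vector
\[
\alpha_a=\partial_aT(\mu)/n_a^*(\mu)\quad(a\in S),\qquad\alpha_a=0\quad(a\notin S)
\]
does not depend on which cell was retained.

For $a\in S$, we have $N_a\ge c\ell$, and Lemma~\ref{lem:overshoot} gives $|N_a-\ell n_a^*(\mu)|\le C(\|W\|+\log\ell)$. On $Q$, the function $T$ is $C^2$ and depends only on $x_S$. Expanding it at $\mu'$,
\[
\ell\,T(\hat\mu)\le\ell\,T(\mu)+\sum_{a\in S}\partial_aT(\mu)\frac{\ell\,W_a}{N_a}+C\frac{\|W\|^2}\ell\le\ell\,T(\mu)+\alpha\tr W+C\Big(1+\frac{\|W\|^2}\ell\Big).
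\]
Since $\zeta\le C\ell$ is a stopping time, $\E_\mu[W]=0$ and $\E_\mu\|W\|^2\le C\ell$. The term $\alpha\tr W$, of order $\sqrt\ell$, therefore averages out:
\[
\E_\mu[\alpha\tr W\,\mathbb I_\cG]=-\E_\mu[\alpha\tr W\,\mathbb I_{\cG^c}]\le C\sqrt{\ell\,\P_\mu(\cG^c)}\le C.
\]
Taking expectations in \eqref{eq:count2} and adding the contribution of $\cG^c$, we obtain
\begin{equation}\label{eq:final}
\E_\mu[\tau]\le T(\mu)\ell+(\kappa(\mu)+\varepsilon)\log\ell+C\log\log\ell+C\,\E_\mu[\tau_F]/\ell\qquad(\mu\in\cK).
\end{equation}

\paragraph{Removing $\cK$ and $\varepsilon$.}
Take compact sets $\cK_j$ increasing to $U$, and $\varepsilon_j=1/j$. Let $C_j$ be a constant such that Lemma~\ref{lem:correct}, \eqref{eq:all} and \eqref{eq:final} hold for the $j$-th pair, with $C=C_j$, whenever $\ell\ge C_j$. At risk $\delta$, run \GCT{} for the largest $j\le\ell$ with $C_j\le\log\log\ell$. If there is no such $j$, run the fallback.

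This strategy is $\delta$-correct, and $j\to\infty$ as $\delta\to0$. Each $\mu\in U$ eventually belongs to $\cK_j$, and $\E_\mu[\tau_F]=O(\ell)$, so \eqref{eq:final} gives the first claim. The second follows from \eqref{eq:all} and Proposition~\ref{prop:first}. \qed

\end{document}
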